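# Lower Bounds for the Vital Core Connectivity Problem with a Connected Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G=(V,E)$ be a complete graph with non-negative edge costs and a set $V^*$ of vital vertices. The problem VCC$(k,1,V^*)$ asks for a cheapest $k$-edge connected spanning multi-subgraph of $G$ that induces a connected graph on $V^*$. Boyd and Cameron gave a $\frac52$-approximation algorithm for it. Without the condition on $V^*$, the best possible guarantee is known to be $1+\Theta(1/k)$, unless P = NP. We show that this one condition changes the exponent: for every sufficiently large fixed $k$, it is NP-hard to approximate VCC$(k,1,V^*)$ within $1+\Omega(k^{-3/4})$. We also show that the linear programming relaxation underlying the $\frac52$ bound has integrality gap $1+\Omega(k^{-1/2})$, although it describes the connectivity of the core exactly. Lastly, for large $k$ we give a randomized algorithm, polynomial in the input size and $k$, whose expected cost is at most $1+O(\sqrt{\log k/k})$ times the value of this relaxation. Its integrality gap is therefore $1+k^{-1/2+o(1)}$.

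## 1 Introduction

Suppose that a network must survive the failure of any $k-1$ links, and that its most important centres must still be able to communicate if all the other centres are lost. Each requirement is well understood alone. The first can be met at nearly optimal cost when $k$ is large and parallel links are allowed. The second is a minimum spanning tree problem. In this paper we examine how well the two can be met together.

The question belongs to the *vital core connectivity problem* VCC$(k,l,V^*)$ of Boyd and Cameron [1]. The input is a complete graph $G=(V,E)$, costs $c\in\mathbb R^E_{\ge0}$, integers $k\ge l\ge1$, and a non-empty *core* $V^*\subseteq V$. The other vertices are *secondary*. The task is to find a cheapest $k$-edge connected spanning multi-subgraph $H$ for which $H[V^*]$ is $l$-edge connected. The case $V^*=V$ is denoted multi-$k$EC.

We study $l=1$ throughout. For $l\ge 2$ the problem contains multi-$l$EC however large $k$ is, as one sees by joining every vital vertex to a secondary vertex at no cost. For $l=1$ the core alone presents no difficulty, so any loss beyond that of multi-$k$EC comes from the interaction of the two requirements.

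For $k\ge2$ we use the following relaxation, in which $E_{\mathcal P}$ is the set of edges joining different parts of $\mathcal P$:

$$\begin{aligned}
\text{minimize}\quad & cx &&&(1)\\
\text{subject to}\quad & x(\delta(S))\ge k &&\text{for all }\emptyset\subset S\subset V,&(2)\\
& x(E_{\mathcal P})\ge|\mathcal P|-1 &&\text{for all partitions }\mathcal P\text{ of }V^*,&(3)\\
& x\ge0. &&&(4)
\end{aligned}$$

Constraints (3) and (4) say exactly that $x$ dominates a convex combination of spanning trees of $G[V^*]$ [4]. Boyd and Cameron obtain a guarantee of $\frac52-\frac2k$ for even $k$ and $\frac52-\frac3{2k}$ for odd $k$, and their proof bounds the integrality gap of LP(1) by the same values.

We determine how far these bounds can be improved, as follows.

- For every sufficiently large fixed $k$, no polynomial-time algorithm has guarantee $1+\varepsilon_0k^{-3/4}$ unless P = NP, where $\varepsilon_0>0$ is an absolute constant (Theorem 7).
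- For every $k\ge2$, the integrality gap of LP(1) is at least $1+\sqrt{\lfloor k/2\rfloor}/(8k)$ (Theorem 2).
- For large $k$, the gap is at most $1+O(\sqrt{\log k/k})$, and a randomized algorithm attains this bound in expectation (Theorem 12).

One point about the relaxation needs care. Lemma 21 of [1] is stated for the weaker relaxation that has only cut constraints on the core, but its proof uses (3). The difference matters. Let the core be a cycle of $n$ unit-cost edges, join its vertices to one secondary vertex at cost 0, and give all other edges cost $n$. The weaker relaxation has value at most $n/2$, while the optimum is $n-1$. Its gap is therefore at least 2 for every $k$. The approximation guarantees of [1] are not affected, and our lower bounds apply to the stronger relaxation LP(1).

### VCC and Multi-$k$-edge Connectivity

Pritchard [14] conjectured that multi-$k$EC has a $(1+O(1/k))$-approximation algorithm. Karlin, Klein, Oveis Gharan and Zhang [9] obtained $1+O(1/\sqrt k)$ by sampling spanning trees. Hershkowitz, Klein and Zenklusen [7] then proved the conjecture, together with a matching hardness bound of $1+\Omega(1/k)$. Kumar and Swamy [10] improved the guarantee to $1+2/k$ for even $k$ and $1+3/k$ for odd $k$. These guarantees all hold relative to the cut relaxation.

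Adding a minimum spanning tree of the core to such a solution gives a $(2+O(1/k))$-approximation for VCC$(k,1,V^*)$. The strongest earlier hardness bound that we know of for large $k$ is the $1+\Omega(1/k)$ inherited from multi-$k$EC. Theorem 7 raises the excess over 1 by a factor of order $k^{1/4}$, and shows that the analogue of Pritchard's conjecture is false for VCC$(k,1,V^*)$ unless P = NP.

### VCC and Discrepancy

Our integrality gap example is an average-case form of Hoffman's tree example in discrepancy theory (see [11]). Olver and Zenklusen [12] proved that an additive violation of $\Omega(\log n/\log\log n)$ is NP-hard to avoid for spanning trees with bounds on a chain of cuts. Their result concerns the worst cut. Here one bad cut can be repaired cheaply, so we must force a large error on an average cut, with $k$ fixed. Martingales were used by Franks [6] to bound an average discrepancy from below, and we use Burkholder's square function inequality [2] for a similar purpose. The main new ingredient is the all-or-nothing gadget of Section 3.

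The paper is organized as follows. Section 2 reduces a load levelling problem to VCC$(k,1,V^*)$ and derives the integrality gap example. Section 3 proves hardness of approximation. Section 4 gives the upper bound.

We end the introduction with some notation. We write $opt$ for the optimal value of an instance and $opt_{LP}$ for the value of LP(1). The incidence vector of an edge set $F$ is $\chi^F$, and $x(F)=\sum_{e\in F}x_e$. The number of edges of a path $P$ is $|P|$. We put $a^+=\max\{a,0\}$ and $K=\lfloor k/2\rfloor$.

## 2 Load Levelling on a Tree; and the Integrality Gap

Let $\Gamma$ be a tree with $N\ge1$ edges, which we call *segments*. A *job* consists of a path $P$ in $\Gamma$, its *stem*, and a non-empty set of paths, its *tails*. The stem may be a single node. Each tail starts at an end of $P$ and shares no segment with $P$. All tails $Q$ of a job have the same positive length, and the *size* of the job is $|P|+|Q|$. A *levelling instance* is a tree with a collection of jobs whose sizes sum to $KN$.

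A *selection* picks one tail of each job. The *load* $\ell(a)$ of a segment $a$ is the number of jobs whose stem or selected tail contains $a$. The average load is always $K$. The *imbalance* of the selection is $\sum_a|\ell(a)-K|$.

### 2.1 From Levelling to VCC$(k,1,V^*)$

The construction is in the spirit of the reduction from tree augmentation in [7], with the core used to enforce the choices. Given a levelling instance, put

$$Z=2\lceil k/2\rceil N+\sum_{\text{jobs}}\big(4|P|+2|Q|\big),$$

and notice that $Z\le3kN$. The vital vertices are the nodes of $\Gamma$, a midpoint for each segment, and for each job a new *port* at each end of its stem. A stem that is a single node has one port. The edges are as follows.

- Each segment is split at its midpoint into two *half-segments* of cost 1.
- Each port is joined to its node by two edges of cost 0, through a new secondary vertex.
- If a job has two ports, they are joined by a *stem edge* of cost $2|P|$.
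- For each tail $Q$, a *tail edge* of cost $2|P|+2|Q|$ joins the port at the start of $Q$ to the last node of $Q$.

All remaining pairs of vertices have cost $Z+KN$.

**Lemma 1** *Let $k\ge2$, and let $\Delta$ be the least imbalance of a selection. The instance above has the following properties.*

*(a) If some random selection gives every segment expected load $K$, then $opt_{LP}\le Z$. If $\Delta=0$, then $opt\le Z$.*

*(b) $opt\ge Z+\Delta/2$.*

**Proof:** (a) For a selection, take $\lceil k/2\rceil$ copies of each half-segment, $k$ copies of each edge of cost 0, and one copy of each stem edge and each selected tail edge. This costs $Z$ and contains a spanning tree of the core. Let $x$ be the expected incidence vector.

A cut containing an edge of cost 0 has value at least $k$. Any other cut keeps each port and secondary vertex with its node, so it contains a half-segment. If it contains two, its value is at least $k$. If it contains exactly one, belonging to the segment $a$, then its value is $\lceil k/2\rceil+\mathbb E\,\ell(a)=k$. Thus $x$ is feasible for LP(1). If $\Delta=0$, we can use a single selection, and $x$ is integer.

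(b) Let $H$ be feasible. Since $\Delta\le2KN$, we may assume that $H$ uses no edge of cost $Z+KN$. As $H[V^*]$ is connected, it contains a tail edge of every job. Select one for each job, and let $\ell$ be the resulting load. Call all other copies of tail edges, and all copies of stem edges after the first, *surplus*. Let $s(a)$ be the number of surplus copies whose path contains $a$.

Every surplus copy costs at least twice the length of its path. If a job has two ports and $H$ omits its stem edge, then each port has a tail edge in $H$. One of these is surplus, and its additional cost of $2|P|$ makes up for the missing stem edge. Hence the stem and tail edges of $H$ cost at least $\sum_{\text{jobs}}(4|P|+2|Q|)+2\sum_a s(a)$.

The cut around the midpoint of $a$ shows that $H$ has at least $k$ copies of the two halves of $a$ in total. Deleting either half from the subdivided tree defines a cut, with ports and secondary vertices following their nodes. This cut shows that $H$ has at least $k-\ell(a)-s(a)$ copies of that half. Therefore the cost of the two halves, plus $2s(a)$, is at least

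$$\max\{k,\;2(k-\ell(a))\}\ \ge\ 2\lceil k/2\rceil+2(K-\ell(a))^+-(\ell(a)-K)^+ .$$

Since the average load is $K$, both $\sum_a(K-\ell(a))^+$ and $\sum_a(\ell(a)-K)^+$ equal half the imbalance. Summing over $a$ gives the result. ■

### 2.2 A Lower Bound on the Integrality Gap

**Theorem 2 (Lower Bound on the Integrality Gap)** *For every $k\ge2$, the integrality gap of LP(1) is at least $1+\sqrt K/(8k)$.*

**Proof:** Let $\Gamma$ be a path with $N=2^{2K}$ segments. Bisect it repeatedly, down to single segments. For each path that is bisected, create a job whose stem is its middle node and whose tails are its two halves. There are $2K$ levels, each of total size $N/2$, so this is a levelling instance. It has $Z=2kN$. Choosing each tail with probability $\frac12$ gives every segment expected load $K$, so $opt_{LP}\le 2kN$.

Now fix any selection, and locate a uniformly random segment by successive bisections. At each level it falls in the selected half with probability $\frac12$, whatever happened before. Its load is therefore binomial with parameters $2K$ and $\frac12$, and

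$$\Delta=N\cdot K\binom{2K}{K}4^{-K}\ \ge\ \frac{N\sqrt K}{2}.$$

By Lemma 1, $opt\ge2kN+N\sqrt K/4$. ■

## 3 Hardness of Approximation

The instance of Theorem 2 is always unbalanced. For hardness we need a gadget that can be balanced perfectly on some inputs and is badly unbalanced on others. We construct a path that receives an integer $x_0\in[0,M]$. Its load can be made constant when $x_0=0$ or $x_0=M$. When $x_0$ is far from both, the average deviation is $\Omega(\sqrt M)$. The path carries load $O(M^2)$, which allows $M=\Theta(\sqrt k)$.

The path is subdivided recursively to depth $M$, and the input is passed down from each piece to its subpieces. A typical point meets many tests on the way. Each test takes a single bit $b$, doubles it repeatedly, and compares the result with the input. It can be passed without error only if the input is close to $bM$. Errors made at different depths cannot cancel, because they are differences of a martingale.

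### 3.1 The Gadget

Let $M$ be a positive multiple of 6, and let $R=2^r$ satisfy $2M\le R<4M$. A *leg* is a path with $4^{M+1}$ segments, ordered from left to right. The leg is the *cell* of depth 0. Each cell $I$ of depth at most $M$ is divided into four consecutive quarters $I_1,I_2,I_3,I_4$, which are cells of the next depth. Define two functions on the segments:

$$p_I=\mathbf 1_{I_1}+\mathbf 1_{I_2}-\mathbf 1_{I_3}-\mathbf 1_{I_4},\qquad q_I=-\mathbf 1_{I_1}+\mathbf 1_{I_2}+\mathbf 1_{I_3}-\mathbf 1_{I_4}.$$

The left, right and middle halves of $I$ have indicators $\frac12(\mathbf 1_I+p_I)$, $\frac12(\mathbf 1_I-p_I)$ and $\frac12(\mathbf 1_I+q_I)$.

Let $A$ and $B$ be subpaths of equal length with no common segment. A *move from $A$ to $B$* is the job with tails $A$ and $B$ whose stem is the path between them. It is *off* if $A$ is selected and *on* if $B$ is selected. For $n<0$, a group of $n$ moves from $A$ to $B$ means $|n|$ moves from $B$ to $A$. The *value* of a group is the number of its moves that are on, negated if $n<0$. The value is thus an integer between 0 and $n$. Compared with all moves being off, the group changes the load by its value times $\mathbf 1_B-\mathbf 1_A$.

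We give cells *labels* $(X,Y)$ from the top down, starting with $(M,0)$ for the leg. A labelled cell is *terminal* if its depth is $M$, or $|X|>6M$, or $|Y|=R$. A non-terminal labelled cell is *fresh* if $Y=0$. We put $\varphi=1$ for a fresh cell and $\varphi=0$ otherwise.

A non-terminal cell $I$ with label $(X,Y)$ receives four groups of moves.

| Number of moves | From | To | Name of value |
|---|---|---|---|
| $X+Y$ | right half of $I_1$ | left half of $I_4$ | $\alpha$ |
| $X-Y$ | right half of $I_2$ | left half of $I_3$ | $\beta$ |
| $2(Y+\varphi)$ | middle half of $I_2$ | middle half of $I_1$ | $\gamma$ |
| $\varphi$ | $I_1$ | $I_2$ | $b$ |

Its quarters $I_1,\dots,I_4$ receive the labels

$$(X+Y,\ 2(Y+\varphi)),\quad (X-Y,\ -2(Y+\varphi)),\quad (X-Y,\ 0),\quad (X+Y,\ 0).$$

All labels are even, and $|Y|$ is 0 or a power of two. A terminal cell receives $(X-Y)/2$ moves from $I_1$ to $I_3$ and $(X+Y)/2$ moves from $I_2$ to $I_4$. Its quarters are not labelled.

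A non-terminal cell has $|X|\le6M$ and $|Y|<2M$, and a terminal cell has $|X|,|Y|\le8M$. Hence each cell receives at most $17M$ moves, and the moves put load at most $17M(M+1)$ on any segment.

Fix an integer *input* $x_0\in[0,M]$ and values for all the groups. A *profile* is a function on the segments of the form

$$f=\text{constant}+x_0\mathbf 1_{\text{left half of the leg}}+\sum_{\text{groups}}\text{value}\cdot(\mathbf 1_B-\mathbf 1_A).$$

Each labelled cell now has a *state* $(x,y)$. The leg has state $(x_0,0)$, and the quarters of a non-terminal cell have states $(\alpha,\gamma)$, $(\beta,-\gamma)$, $(\beta,0)$ and $(\alpha,0)$. In every labelled cell, $x$ lies between 0 and $X$, and $y$ lies between 0 and $Y$.

Let $d_j(I)$ be the average of $f$ on $I_j$ minus its average on $I$. For a labelled cell $I$, the input and the moves of the larger cells containing $I$ contribute a constant plus $\frac12(xp_I+yq_I)$ on $I$. The moves of smaller cells sum to zero on each quarter. For a non-terminal cell it follows that

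$$\begin{aligned}
2d_1&=x-y-\alpha+\gamma-2b, &\qquad 2d_2&=x+y-\beta-\gamma+2b,\\
2d_3&=-x+y+\beta, & 2d_4&=-x-y+\alpha.
\end{aligned}\tag{5}$$

Define the *error* of such a cell to be $D(I)=4\max_j|d_j(I)|$. By (5) it is an integer, and

$$|\alpha-(x+y)|\le D(I),\qquad|\beta-(x-y)|\le D(I),\qquad|\gamma-2(y+b)|\le D(I).\tag{6}$$

**Lemma 3** *The profile is constant if $x_0=0$ and all moves are off, and also if $x_0=M$ and all moves are on.*

**Proof:** The first case is immediate. In the second, every state equals the corresponding label, so (5) gives $d_1=\dots=d_4=0$ in each non-terminal cell. On the quarters of a terminal cell, $\frac12(Xp_I+Yq_I)$ takes the values

$$\tfrac12\big(X-Y,\ X+Y,\ -(X-Y),\ -(X+Y)\big),$$

and the moves of that cell cancel it. ■

### 3.2 Intermediate Inputs

Choose a segment of the leg uniformly at random, and let $I^0\supset I^1\supset\dots\supset I^{M+1}$ be the cells containing it. Each step enters a uniformly random quarter, independently of the earlier steps. The next lemma is a form of Burkholder's inequality [2]. We include its short proof.

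**Lemma 4** *For every real function $f$ on the segments and every $\lambda>0$,*

$$\Pr\Big[\sum_{t=0}^M\max_j d_j(I^t)^2\ge\lambda^2\Big]\le\frac{8\,\mathbb E|f|}{\lambda}.$$

**Proof:** We may assume that $\mathbb E|f|<\lambda$. The averages $f_t$ of $f$ on $I^t$ form a martingale. Let $\nu$ be the first $t$ such that the average of $f$ on some quarter of $I^t$ exceeds $\lambda$ in absolute value, and put $\nu=M+1$ if there is none. This is a stopping time, and $|f_\nu|\le\lambda$.

The cells where it stops early are disjoint, and $|f|$ has average more than $\lambda/4$ on each. Hence $\Pr[\nu\le M]\le4\mathbb E|f|/\lambda$. By orthogonality of martingale differences,

$$\mathbb E\sum_{t<\nu}\max_jd_j(I^t)^2\ \le\ 4\,\mathbb Ef_\nu^2\ \le\ 4\lambda\,\mathbb E|f|.$$

Markov's inequality completes the proof. ■

**Lemma 5** *For every $\kappa\in(0,\frac12)$ there is $\omega>0$ such that the following holds for all sufficiently large $M$. If $\kappa M\le x_0\le(1-\kappa)M$, then every profile satisfies $\mathbb E|f|\ge\omega\sqrt M$.*

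**Proof:** Put

$$\eta=\kappa/5,\qquad\rho=\eta^2/32,\qquad\zeta=\rho\eta^2/128,\qquad h=\lfloor\rho M\rfloor .$$

Take $M$ large enough that $\eta M\ge2$ and $h+r\le M$. Let $\tau$ be the depth of the terminal cell containing the random segment. For $t\le\tau$, let $(X_t,Y_t)$ and $(x_t,y_t)$ be the label and state of $I^t$. For $t<\tau$, let $D_t=D(I^t)$. Put $\sigma_t=1$ if $I^{t+1}$ is a first or fourth quarter, and $\sigma_t=-1$ otherwise. By (6), for $t<\tau$,

$$X_{t+1}=X_t+\sigma_tY_t,\qquad|x_{t+1}-x_t-\sigma_ty_t|\le D_t.\tag{7}$$

Let $\mathcal B$ be the event that $\sum_{t<\tau}D_t>\zeta M$. We show that $\Pr[\mathcal B]$ is bounded below by a constant. Call a step *leftward* if it enters a first or second quarter.

*Step 1: The drift is usually small.* Consider the martingales

$$U_t=\sum_{j<\min\{t,\tau\}}\sigma_jY_j,\qquad U'_t=\sum_{j<\min\{t,\tau\}}\sigma_jy_j .$$

The equality $|Y_j|=2^i$ requires the last $i$ steps to be leftward. Hence

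$$\mathbb E\big[y_j^2\mathbf 1_{j<\tau}\big]\le\mathbb E\big[Y_j^2\mathbf 1_{j<\tau}\big]\le\sum_{i=1}^{r-1}2^{-i}4^i<4M.$$

By Kolmogorov's inequality, the probability that $|U_t|$ or $|U'_t|$ exceeds $\eta M$ for some $t\le h$ is at most $8\rho/\eta^2=\frac14$.

For $0\le t\le h$, let $\mathcal G_t$ be the event that $|U_j|,|U'_j|\le\eta M$ for all $j\le t$, and that either $t=0$ or $I^t$ is a third or fourth quarter. This event is determined by $I^t$, and $\Pr[\mathcal G_t]\ge\frac14$.

On $\mathcal G_t$, none of $I^0,\dots,I^t$ is terminal. Indeed, their depths are less than $M$ and $|X_j-M|=|U_j|\le\eta M$. Also, $|Y_j|=R$ would imply $|U_j-U_{j-1}|=R/2\ge M>2\eta M$. Thus $I^t$ is fresh.

*Step 2: A long test occurs with constant probability.* Suppose that $\mathcal G_t$ holds and that the next $r$ steps are leftward, which has conditional probability $1/R$. Then $|Y_{t+i}|=2^i$ for $1\le i\le r$. Throughout these steps $|X|\le(1+\eta)M+R<6M$, so $\tau=t+r$. Moreover,

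$$X_{t+r}-X_t=\pm2\pm4\pm\dots\pm2^{r-1}$$

with independent uniform signs. This difference is uniform on the $R/2$ integers in $(-R,R)$ that are congruent to 2 modulo 4. Since $(1+2\eta)M<R$, at least $\lfloor\eta M/2\rfloor\ge\eta M/4$ of these give $|X_{t+r}|\le\eta M$.

Let $\mathcal J_t$ be the event that $\mathcal G_t$ holds, the next $r$ steps are leftward, and $|X_{t+r}|\le\eta M$. These events are pairwise disjoint, because $\tau=t+r$ on $\mathcal J_t$. They satisfy

$$\sum_{t=0}^h\Pr[\mathcal J_t]\ \ge\ \rho M\cdot\frac14\cdot\frac1R\cdot\frac{\eta M/4}{R/2}\ \ge\ \frac{\rho\eta}{128}.\tag{8}$$

*Step 3: A long test forces errors.* Assume that $\mathcal J_t$ holds and $\mathcal B$ does not. Let $b\in\{0,1\}$ be the value of the fourth group of the fresh cell $I^t$. Put

$$u_j=y_j-bY_j,\qquad v_j=x_j-bX_j .$$

Then $u_t=0$. For $t\le j<t+r$, the fourth group of $I^j$ has value $b\varphi_j$, where $\varphi_t=1$ and $\varphi_j=0$ for $j>t$. Since the step is leftward, $Y_{j+1}=2\sigma_j(Y_j+\varphi_j)$, and (6) gives $|y_{j+1}-2\sigma_j(y_j+b\varphi_j)|\le D_j$. Together with (7), this yields

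$$|u_{j+1}|\le2|u_j|+D_j,\qquad|v_{j+1}-v_j|\le|u_j|+D_j .$$

Solving these recurrences gives

$$|v_{t+r}-v_t|\le\sum_{j=t}^{t+r-1}2^{\,t+r-1-j}D_j.$$

Since $x_{t+r}$ lies between 0 and $X_{t+r}$, we have $|v_{t+r}|\le|X_{t+r}|\le\eta M$. On the other hand, $|X_t-M|\le\eta M$, and (7) gives $|x_t-x_0|\le|U'_t|+\zeta M\le2\eta M$. Hence $|v_t|\ge|x_0-bM|-3\eta M\ge2\eta M$. Therefore

$$\sum_{j=t}^{t+r-1}2^{\,t+r-1-j}D_j\ \ge\ \eta M\qquad\text{on }\mathcal J_t\setminus\mathcal B.\tag{9}$$

*Step 4: The errors cannot be confined to long tests.* Put $\bar D_j=D_j$ if $j<\tau$ and $D_0+\dots+D_j\le\zeta M$, and put $\bar D_j=0$ otherwise. Then $\bar D_j$ is determined by $I^j$, and $\sum_j\bar D_j\le\zeta M$ always. Outside $\mathcal B$ we have $\bar D_j=D_j$ for all $j<\tau$.

Let $\mathcal F_{t,j}$ be the event that $j<\tau$ and $I^t$ is the last fresh cell among $I^0,\dots,I^j$. For $t\le j<t+r$, the event $\mathcal J_t$ implies $\mathcal F_{t,j}$. It also implies that the $t+r-j$ steps after $I^j$ are leftward. This last event is independent of $I^j$ and has probability $2^{-(t+r-j)}$. Taking expectations in (9), we obtain

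$$\eta M\,\Pr[\mathcal J_t\setminus\mathcal B]\ \le\ \frac12\sum_{j=t}^{t+r-1}\mathbb E\big[\bar D_j\mathbf 1_{\mathcal F_{t,j}}\big].$$

For fixed $j$ the events $\mathcal F_{t,j}$ are disjoint. Summing over $t$ gives

$$\sum_t\Pr[\mathcal J_t\setminus\mathcal B]\le\frac{\zeta}{2\eta}=\frac{\rho\eta}{256}.$$

By (8), $\Pr[\mathcal B]\ge\rho\eta/256$.

The errors are integers, so on $\mathcal B$ we have $\sum_{t<\tau}D_t^2>\zeta M$. Lemma 4 with $\lambda=\frac14\sqrt{\zeta M}$ now gives $\mathbb E|f|\ge\rho\eta\sqrt{\zeta M}/8192$. ■

### 3.3 The Reduction

An instance of *3-dimensional matching* consists of three disjoint sets of $q$ elements each and a family of triples, each containing one element of each set. A *matching* is a set of pairwise disjoint triples. The following result is needed.

**Theorem 6 (Petrank [13])** *There is $\mu\in(0,1)$ such that the following is NP-hard. Given an instance in which each element lies in one, two or three triples, distinguish between the case that some matching has $q$ triples and the case that every matching has at most $(1-\mu)q$ triples.*

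**Theorem 7 (Hardness of Approximation)** *There are constants $\varepsilon_0>0$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate VCC$(k,1,V^*)$ within a factor of $1+\varepsilon_0k^{-3/4}$.*

**Proof:** Let $M$ be the largest multiple of 6 with $18M(M+1)\le K$, so that $M=\Theta(\sqrt k)$. Take an instance as in Theorem 6. Its number $n$ of triples satisfies $q\le n\le3q$.

Let $\Gamma$ consist of one leg for each triple, with all left ends identified into a *hub*. Each leg carries the moves of Section 3.1. We add three further kinds of job.

1. Each element has $M/3$ *element jobs*. Their stem is the hub, and their tails are the left halves of the legs whose triples contain that element.
2. There are $(n-q)M/2$ *filler jobs*. Their stem is the hub, and their tails are all the legs.
3. Each segment receives *padding jobs* of size 1, each having that segment as its only tail. We add enough that the padding and the moves, when all moves are off, give load exactly $K-M/2$. This is possible since $17M(M+1)\le K-M/2$.

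The element and filler jobs have total size $\big(qM/2+(n-q)M/2\big)4^{M+1}=NM/2$. Hence this is a levelling instance. For fixed $k$ it has polynomial size, as does the instance of VCC$(k,1,V^*)$ built in Section 2.1. For any selection, the function $\ell-K$ on a leg is a profile whose input is the number of element jobs choosing that leg.

*Case 1: Some matching has $q$ triples.* Send each element job to the leg of its matching triple, and turn on all moves of these legs. In each other leg, leave all moves off and place $M/2$ fillers. By Lemma 3 the load on every leg is constant. Its average on each leg is $K$, so $\Delta=0$. By Lemma 1, $opt\le Z$.

*Case 2: Every matching has at most $(1-\mu)q$ triples.* Put $\kappa=\mu/6$ and fix a selection. A leg with input above $(1-\kappa)M\ge5M/6$ receives more than half of the jobs of each of its three elements. Such legs therefore form a matching, and they hold at most $(1-\mu)qM$ element jobs. The legs with input below $\kappa M$ hold at most $3q\kappa M=\mu qM/2$ element jobs.

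There are $qM$ element jobs in all. Hence at least $\mu q/2\ge\kappa n$ legs have input in $[\kappa M,(1-\kappa)M]$. By Lemma 5, $\Delta\ge\kappa\omega N\sqrt M$. Since $Z\le3kN$, Lemma 1 gives

$$opt\ \ge\ Z\Big(1+\frac{\kappa\omega\sqrt M}{6k}\Big).$$

The constants $\kappa$ and $\omega$ do not depend on $k$, and $\sqrt M=\Theta(k^{1/4})$. The result follows. ■

## 4 An Upper Bound on the Integrality Gap

We now show that Theorem 2 is tight up to a factor of $O(\sqrt{\log k})$ in the excess over 1. The algorithm draws a random spanning tree of the core and then completes it. Two published results are needed.

**Theorem 8 (Chekuri, Vondrák and Zenklusen [3])** *Given a point $y$ in the spanning tree polytope of a graph, one can draw in polynomial time a spanning tree $B$ such that $\Pr[e\in B]=y_e$ for every edge $e$, and $\Pr[B\cap F=\emptyset]\le\prod_{e\in F}(1-y_e)$ for every edge set $F$.*

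**Theorem 9 (Hershkowitz, Klein and Zenklusen [7, Theorem 2.1])** *Let $z\ge0$ give every cut value at least $k+10$. One can find in polynomial time a vector $z'$, with $z'_e\in\{\lfloor z_e\rfloor,\lceil z_e\rceil\}$ for all $e$ and $cz'\le cz$, that gives every cut value at least $k$.*

Fix a rational $\varepsilon$ between $\sqrt{2\ln k/k}$ and twice this value. We assume that $k$ is large enough that $\varepsilon\le\frac1{10}$, $\varepsilon k\ge10$ and $\varepsilon^2k\ge6$. Notice that $e^{-\varepsilon^2k}\le k^{-2}$.

**Algorithm C**

Input: An instance of VCC$(k,1,V^*)$.

C1. Find an optimal solution $x$ of LP(1), and a point $y_0\le x$ in the spanning tree polytope of $G[V^*]$. Extend $y_0$ by zero to all of $E$.

C2. For $t=0,\dots,k-1$, draw a tree $B_t$ from $y_t$ by Theorem 8, and put $y_{t+1}=(1-\varepsilon)y_t+\varepsilon\chi^{B_t}$. Then draw a tree $B$ from $y_k$.

C3. Find a cheapest vector $z\ge\chi^B$ that gives every cut value at least $k+10$.

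C4. Round $z$ by Theorem 9 and return the result.

The output contains $B$ and is $k$-edge connected, so it is feasible. The running time is polynomial in the input size and $k$. It remains to bound the expected cost in Step C3.

Following Karger [8], we use copies of a minimum spanning tree to absorb small errors. Following [9], we charge a deficient cut to the spanning trees that cross it only once. In our setting these trees change during the rounding, so we charge each cut at the first time that it becomes small.

**Lemma 10** *For $F\subseteq E$ and $s\le t\le k$,*

$$\mathbb E\Big[\exp\Big(\varepsilon\big((1-\varepsilon)y_s(F)-y_t(F)\big)\Big)\ \Big|\ y_0,\dots,y_s\Big]\le1 .$$

**Proof:** Put $a=1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon)$ and $\Phi_t=\prod_{e\in F}(1-ay_{t,e})$. Given $y_t$, each factor of $\Phi_{t+1}$ is a non-negative constant plus $a\varepsilon(1-\chi^{B_t}_e)$. Expanding the product and applying Theorem 8 shows that $\Phi_t$ is a supermartingale. For $u\in[0,1]$ we have $e^{-\varepsilon u}\le1-au\le e^{-au}$. Hence the conditional expectation of $e^{-\varepsilon y_t(F)}$ is at most $\Phi_s\le e^{-\varepsilon(1-\varepsilon)y_s(F)}$. ■

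Let $T$ be a minimum spanning tree of $G$. By (2), $x(E_{\mathcal P})\ge k|\mathcal P|/2$ for every partition $\mathcal P$ of $V$ with at least two parts. Thus $c(T)\le2cx/k$ by [4]. Define

$$z_t=(1+8\varepsilon)x-y_0+y_t+\varepsilon k\chi^T,\qquad W=(1+7\varepsilon)k/2 .$$

Then $z_t\ge y_t$, $z_{t+1}\ge(1-\varepsilon)z_t$ and $\mathbb E\,cz_t\le(1+10\varepsilon)cx$.

**Lemma 11** *For each $t$ there is a vector $r_t\ge0$, determined by $y_t$, with the following properties. The vector $z_t+r_t$ dominates a non-negative combination of spanning trees of $G$ of total weight $W$, and $\mathbb E\,cr_t\le2c(T)/(\varepsilon k^2)$.*

**Proof:** Put $g=(1-\varepsilon)y_0-y_t-\varepsilon k\chi^T$, so that $z_t\ge(1+7\varepsilon)x-g$. For $\theta\ge0$, let $n_\theta$ be the number of edges of $T$ of cost above $\theta$, and call the other edges of $T$ *cheap*. Let $g_\theta$ be the maximum of $g(\delta(S))$ over all $S\subseteq V$ such that $\delta(S)$ has no cheap edge.

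A cut is determined by its intersection with $T$. Lemma 10 therefore gives

$$\mathbb E\,e^{\varepsilon g_\theta}\le\big(1+e^{-\varepsilon^2k}\big)^{n_\theta},$$

and Jensen's inequality gives $\mathbb E\,g_\theta\le n_\theta/(\varepsilon k^2)$.

Let $\mathcal P$ be a partition of $V$ such that $E_{\mathcal P}$ has no cheap edge. The average of $g(\delta(S))$ over all unions $S$ of parts is $g(E_{\mathcal P})/2$. Hence

$$W(|\mathcal P|-1)-z_t(E_{\mathcal P})\ \le\ g(E_{\mathcal P})\ \le\ 2g_\theta.\tag{10}$$

Consider the polymatroid whose rank function is $W$ times that of the graphic matroid of $G$. Take a maximal vector in it below $z_t$. Extend this vector to a base by raising the edges of $T$ in order of increasing cost, each as far as possible. Let $r_t$ be the increase.

Once the cheap edges have been processed, the current vector is maximal in the polymatroid subject to being at most $z_t$ on all other edges. By Edmonds' rank formula [5], its coordinate sum is the minimum of $z_t(E_{\mathcal P})+W(|V|-|\mathcal P|)$ over the partitions in (10). A base has sum $W(|V|-1)$. Thus the total increase on edges of cost above $\theta$ is at most $2g_\theta$. Integrating over $\theta$, and using $\int_0^\infty n_\theta\,d\theta=c(T)$, completes the proof. ■

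**Theorem 12 (Approximation Guarantee of Algorithm C)** *For all sufficiently large $k$, Algorithm C returns a feasible solution of expected cost at most $\big(1+O(\sqrt{\log k/k})\big)\,opt_{LP}$.*

**Proof:** Put $\hat z_t=z_t+r_0+\dots+r_t$. Then $\hat z_t\ge y_t$ and $\hat z_{t+1}\ge(1-\varepsilon)\hat z_t$. By Lemma 11, $\mathbb E\,c\hat z_t\le(1+11\varepsilon)cx\le3cx$.

Say that a cut $F$ is *exposed* at the first time $t$ with $\hat z_t(F)<(1+6\varepsilon)k$. No cut is exposed at time 0. A cut exposed at time $t$ therefore satisfies

$$\hat z_t(F)\ge(1-\varepsilon)(1+6\varepsilon)k\ge(1+4\varepsilon)k .$$

Let $m(F)$ be the least cost of an edge of $F$, and consider the trees given by Lemma 11 at time $t$. If $F$ is exposed at time $t$, the trees that cross it exactly once have total weight at least $2W-\hat z_t(F)>\varepsilon k$. A tree and one of its edges determine a single such cut. Hence

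$$\sum_{F\text{ exposed at time }t}m(F)\ \le\ \frac{c\hat z_t}{\varepsilon k}.\tag{11}$$

Say that $F$ *fails* if $\hat z_k(F)<(1+\varepsilon)k$. A failing cut is exposed at some time $t\le k$. We have

$$\hat z_k\ \ge\ \hat z_t-y_t+y_k\ \ge\ (1-\varepsilon)\hat z_t-\big((1-\varepsilon)y_t-y_k\big),$$

and $(1-\varepsilon)(1+4\varepsilon)\ge1+2\varepsilon$. So a cut exposed at time $t$ can fail only if $(1-\varepsilon)y_t(F)-y_k(F)>\varepsilon k$. Given the history up to time $t$, Lemma 10 bounds the probability of this by $e^{-\varepsilon^2k}\le k^{-2}$.

For each failing cut, add to $\hat z_k$ a further $2k$ copies of its cheapest edge. By (11), the expected cost of these additions is at most

$$k\cdot2k\cdot k^{-2}\cdot\frac{3cx}{\varepsilon k}=\frac{6cx}{\varepsilon k}\le\varepsilon\,cx .$$

Every cut now has value at least $(1+\varepsilon)k\ge k+10$.

Finally, add $(\chi^B-y_k)^+$, so that the vector dominates $\chi^B$. Each iteration of Step C2 multiplies $\mathbb E[y_{t,e}(1-y_{t,e})]$ by $1-\varepsilon^2$. The expected cost of this last addition is therefore

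$$\sum_ec_e\,\mathbb E\big[y_{k,e}(1-y_{k,e})\big]\ \le\ (1-\varepsilon^2)^k\,cy_0\ \le\ \varepsilon\,cx .$$

We have constructed a vector that is feasible in Step C3 and has expected cost at most $(1+13\varepsilon)cx$. Step C4 does not increase the cost. ■

The next corollary combines Theorems 2 and 12.

**Corollary 13** *As $k\to\infty$, the integrality gap of LP(1) lies between $1+\Omega(1/\sqrt k)$ and $1+O(\sqrt{\log k/k})$.*

## 5 Conclusion

The $\frac52$ guarantee for VCC$(k,1,V^*)$ can be replaced by one that tends to 1 as $k$ grows, but the convergence is polynomially slower than for multi-$k$EC. Relative to LP(1), the excess over 1 is $k^{-1/2+o(1)}$. For arbitrary polynomial-time algorithms it is $\Omega(k^{-3/4})$, unless P = NP.

Two questions remain open. The first is whether the factor $\sqrt{\log k}$ in Corollary 13 can be removed. The second is the true exponent for approximation, which our results place between $\frac12$ and $\frac34$. By Theorem 2, an algorithm with an exponent above $\frac12$ must be analysed against a stronger lower bound than LP(1).

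## References

[1] S. Boyd, A. Cameron, The Vital Core Connectivity Problem, Technical Report, University of Ottawa (2011).

[2] D.L. Burkholder, Martingale Transforms, Annals of Mathematical Statistics 37 (1966) 1494-1504.

[3] C. Chekuri, J. Vondrák, R. Zenklusen, Dependent Randomized Rounding via Exchange Properties of Combinatorial Structures, Proceedings of FOCS (2010) 575-584.

[4] S. Chopra, On the Spanning Tree Polyhedron, Operations Research Letters 8 (1989) 25-29.

[5] J. Edmonds, Submodular Functions, Matroids, and Certain Polyhedra, in Combinatorial Structures and Their Applications, Gordon and Breach (1970) 69-87.

[6] C. Franks, A Simplified Disproof of Beck's Three Permutations Conjecture and an Application to Root-Mean-Squared Discrepancy, Combinatorics, Probability and Computing 30 (2021).

[7] D.E. Hershkowitz, N. Klein, R. Zenklusen, Ghost Value Augmentation for $k$-Edge-Connectivity, Proceedings of STOC (2024); arXiv:2311.09941.

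[8] D.R. Karger, Random Sampling in Cut, Flow, and Network Design Problems, Mathematics of Operations Research 24 (1999) 383-413.

[9] A.R. Karlin, N. Klein, S. Oveis Gharan, X. Zhang, An Improved Approximation Algorithm for the Minimum $k$-Edge Connected Multi-Subgraph Problem, Proceedings of STOC (2022); arXiv:2101.05921.

[10] N. Kumar, C. Swamy, Almost Tight Additive Guarantees for $k$-Edge-Connectivity, arXiv:2506.20906 (2025).

[11] J. Matoušek, The Determinant Bound for Discrepancy Is Almost Tight, Proceedings of the American Mathematical Society 141 (2013) 451-460.

[12] N. Olver, R. Zenklusen, Chain-Constrained Spanning Trees, Mathematical Programming 167 (2018) 293-314.

[13] E. Petrank, The Hardness of Approximation: Gap Location, Computational Complexity 4 (1994) 133-157.

[14] D. Pritchard, $k$-Edge-Connectivity: Approximation and LP Relaxation, Proceedings of WAOA 2010; arXiv:1004.1917.
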